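\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\GCB}{\mathrm{GCB}}
\newcommand{\CMB}{\mathrm{CMB}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short proof of the propagation of Gaussian concentration\\
under diffusions with bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chazottes, Collet and Redig proved that a diffusion on $\R^d$ preserves the
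Gaussian concentration bound (GCB) for Lipschitz functions, provided that the
diffusion matrix is bounded in space and the drift satisfies a one-sided linear
growth condition, both with bounds that are continuous in time. We give a short,
self-contained proof of this theorem. It follows the quantity
$\E\cosh(\lambda|X_t|)$: a bound $\e^{K\lambda^2}$ on it is equivalent to GCB by
Jensen's inequality and elementary inequalities, and is propagated by one
application of It\^o's formula. No Gaussian moment criterion is needed. The
concentration constant solves a linear differential equation, and is at most one
ninth of the constant in the original proof.

The same estimate covers confining drifts with uniformly bounded noise, and
non-Markovian Ornstein--Uhlenbeck processes with a bounded predictable noise
coefficient.

\medskip
\noindent{\scriptsize\textbf{Key-words:} Gaussian concentration, diffusion
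processes, hyperbolic cosine, supermartingale, confining drift, non-Markovian
diffusions.}
\end{abstract}

\tableofcontents

\section{Introduction}

\emph{General context.}
A probability measure $\mu$ on $\R^d$ satisfies the Gaussian concentration bound
$\GCB(D)$ when
\[
\mu\big(\e^{f-\mu(f)}\big)\le \e^{D\lip(f)^2}
\]
for every Lipschitz function $f$. This gives Gaussian tails for all Lipschitz
observables. By a theorem of Bobkov and G\"otze \cite{bg}, it is the dual form of
the transport inequality $T_1$. The law of a diffusion at a given time is rarely
explicit, so one would like to read such a bound off the initial law and the
coefficients.

\medskip
\emph{The propagation theorem.}
Chazottes, Collet and Redig \cite{ccr} studied this problem for the equation
\begin{equation}\label{sde}
\dd X_t=b(t,X_t)\dd t+\sigma(t,X_t)\dd W_t .
\end{equation}
Their general result \cite[Theorem 3.1]{ccr} assumes that
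\[
\|\sigma(t,x)\|\le m(t),\qquad
\langle x,b(t,x)\rangle\le\alpha(t)|x|+\beta(t)|x|^2
\]
with $m,\alpha,\beta$ nonnegative and continuous on $[0,T)$. It states that GCB at
time $0$ then implies GCB at every time $t<T$. This is the theorem we prove here.

The proof in \cite{ccr} has two parts. One controls the Gaussian moment
$\E\,\e^{c(t)|X_t|^2}$, where $c$ solves a Riccati equation. It uses a regularized
Lyapunov function, with separate estimates for small and large $|x|$. The other
shows that a Gaussian moment is equivalent to GCB, by tail integration in one
direction and by moment bounds and Stirling's formula in the other.

A simple example suggests a more convenient quantity. If $X_t$ is a
one-dimensional Ornstein--Uhlenbeck process started at $0$, with variance $v_t$,
then
\[
\E\,\e^{cX_t^2}=(1-2cv_t)^{-1/2}\quad(2cv_t<1),
\qquad
\E\cosh(\lambda|X_t|)=\e^{v_t\lambda^2/2}\quad(\lambda\ge0).
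\]
The first expression blows up at a time-dependent value of $c$. The second is
always finite and already has the shape of GCB, with no constant in front of the
exponential. We therefore propagate the bound
$\E\cosh(\lambda|X_t|)\le\e^{K_t\lambda^2}$. Passing between this bound and GCB
takes one line in each direction, and the propagation rests on the inequality
$\sinh r\le r\cosh r$.

\medskip
\emph{Earlier work.}
The Gaussian moment criterion goes back to Djellout, Guillin and Wu
\cite[Theorem 2.3]{dgw}. They applied it to diffusions started at a point, with
bounded noise and a two-point condition on the drift \cite[Corollary 4.1]{dgw}.
Time-uniform bounds for drifts that are confining outside a compact set appear in
\cite[Section 5.1]{cgm}.

The ingredients of our proof have precedents. The use of $\cosh(\lambda|\cdot|)$ to
build a supermartingale, together with the bound on its second derivative, is
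taken from Pinelis's work on vector-valued martingales
\cite[proof of Theorem 3.2]{pinelis}. A related radial function, the spherical
average of $\e^{\lambda\langle v,x\rangle}$, was used to bound the tail of the norm
by Altschuler and Talwar \cite{at} for the Langevin algorithm. Jafarpour, Liu and
Chen \cite{jlc} used it for diffusions with a time-dependent contraction rate. The
Jensen step in Lemma \ref{equiv} also opens the proof of \cite[Theorem 2.3]{dgw},
and the lemma is a one-point analogue of Kontorovich's subgaussian diameter bound
\cite{kontorovich}. What we add is the observation that a single bound is both
equivalent to GCB and propagated under the hypotheses of \cite{ccr}, so that the
Gaussian moment criterion can be dropped.

\medskip
\emph{Outline.}
Section \ref{sec:setting} contains the definitions and the equivalence. Section
\ref{sec:prop} proves the propagation theorem and tests its constant on two
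examples. The whole proof consists of Lemma \ref{equiv} and Proposition
\ref{ito}, and the only stochastic calculus in it is It\^o's formula with
localization. Section \ref{sec:app} derives versions of two further theorems of
\cite{ccr}, and the appendix compares constants. We do not treat the results of
\cite{ccr} on gradient bounds, on coupling, or on diffusions coming down from
infinity.

\section{Setting}\label{sec:setting}

\subsection{Two bounds: definitions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert--Schmidt
norm, $\lip(f)$ for the Lipschitz constant of $f$, and $\mu(f)$ for
$\int f\dd\mu$.

\begin{definition}
Let $\mu$ be a Borel probability measure on $\R^d$, and let $D,K\ge0$.
\begin{itemize}
\item[(a)] The measure $\mu$ satisfies $\GCB(D)$ if it has a finite first moment
and $\mu(\e^{f-\mu(f)})\le\e^{D\lip(f)^2}$ for every Lipschitz $f:\R^d\to\R$.
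\item[(b)] The measure $\mu$ satisfies the \emph{cosh moment bound} $\CMB(K)$ if
\[
\int\cosh(\lambda|x|)\dd\mu(x)\le\e^{K\lambda^2}\qquad\text{for all }\lambda\ge0 .
\]
\end{itemize}
\end{definition}

\subsection{Equivalence between Gaussian concentration and the cosh moment bound}

\begin{lemma}\label{equiv}
Let $\mu$ be a Borel probability measure on $\R^d$, and $M=\int|x|\dd\mu(x)$.
\begin{enumerate}
\item If $\mu$ satisfies $\GCB(D)$, then it satisfies $\CMB(D+M^2/2)$.
\item If $\mu$ satisfies $\CMB(K)$, then it satisfies $\GCB(2K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Apply $\GCB(D)$ to the two functions $\pm\lambda|x|$ and average. Since
$\cosh z\le\e^{z^2/2}$,
\[
\int\cosh(\lambda|x|)\dd\mu(x)\le\e^{D\lambda^2}\cosh(\lambda M)
\le\e^{(D+M^2/2)\lambda^2}.
\]

2. Subtracting a constant, we may assume $f(0)=0$, so that
$|f(x)|\le\lip(f)\,|x|$. Then $\mu(\cosh f)\le\e^{K\lip(f)^2}$, and in particular
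$f$ is integrable. Jensen's inequality and $uv\le\big(\frac{u+v}{2}\big)^2$ give
\[
\mu\big(\e^{f-\mu(f)}\big)\le\mu(\e^{f})\,\mu(\e^{-f})\le\mu(\cosh f)^2
\le\e^{2K\lip(f)^2}.\qedhere
\]
\end{proof}

\subsection{The processes}

Fix $T\in(0,\infty]$ and a filtered probability space carrying a standard
Brownian motion $W$ in $\R^d$. By an \emph{It\^o process} we mean a continuous
adapted process $(X_t)_{0\le t<T}$ in $\R^d$ with
\begin{equation}\label{itoproc}
\dd X_t=b_t\dd t+\sigma_t\dd W_t ,
\end{equation}
where $b_t$ and $\sigma_t$ are progressively measurable and $|b_t|+\|\sigma_t\|^2$
is almost surely locally integrable on $[0,T)$. The law of $X_t$ is denoted by
$\mu_t$, and from now on $M=\int|x|\dd\mu_0(x)$.

A solution of \eqref{sde} is an It\^o process with $b_t=b(t,X_t)$ and
$\sigma_t=\sigma(t,X_t)$. The standing hypotheses (H1) and (H2) of \cite{ccr}
ensure that a solution exists for all times and is unique. Our estimates hold for
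any solution, so these hypotheses do not enter the proof.

\section{Propagation of Gaussian concentration}\label{sec:prop}

\subsection{The general result}

The following is \cite[Theorem 3.1]{ccr}, with an explicit constant.

\begin{theorem}\label{main}
Let $(X_t)_{0\le t<T}$ solve \eqref{sde}. Suppose that $m,\alpha,\beta$ are
nonnegative continuous functions on $[0,T)$ such that, for all $t<T$ and
$x\in\R^d$,
\[
\|\sigma(t,x)\|\le m(t),\qquad
\langle x,b(t,x)\rangle\le\alpha(t)|x|+\beta(t)|x|^2 .
\]
If $\mu_0$ satisfies $\GCB(D)$, then for every $t<T$ the law $\mu_t$ satisfies
$\GCB(D_t)$, where
\begin{equation}\label{Dt}
D_t=(2D+M^2)\,\e^{\int_0^t(\alpha+2\beta)}
+\int_0^t\big(\alpha(s)+m(s)^2\big)\,\e^{\int_s^t(\alpha+2\beta)}\dd s<\infty .
\end{equation}
\end{theorem}

We first show that the cosh moment bound propagates. In the next statement the
function $k$ may take either sign.

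\begin{proposition}\label{ito}
Let $X$ be an It\^o process \eqref{itoproc}. Suppose that $a\ge0$, $m\ge0$ and $k$
are deterministic continuous functions on $[0,T)$ such that, for almost every
$(t,\omega)$,
\begin{equation}\label{hyp}
\|\sigma_t\|\le m(t),\qquad \langle X_t,b_t\rangle\le a(t)+k(t)|X_t|^2 .
\end{equation}
If $\mu_0$ satisfies $\CMB(K)$, then for every $t<T$ the law $\mu_t$ satisfies
$\CMB(K_t)$, where
\[
K_t=K\,\e^{2\int_0^tk}+\int_0^t\Big(a(s)+\frac{m(s)^2}{2}\Big)\e^{2\int_s^tk}\dd s .
\]
\end{proposition}

\begin{proof}
The function $F(y)=\cosh|y|$ is smooth on $\R^d$, being an entire function of
$|y|^2$. Its gradient is $g(y)\,y$, where $g(y)=\sinh|y|/|y|$ and $g(0)=1$. Its
Hessian has eigenvalue $F(y)$ in the direction of $y$, and $g(y)$ in the
orthogonal directions. Since $\sinh r\le r\cosh r$ for $r\ge0$,
\begin{equation}\label{hess}
0<g\le F,\qquad \nabla^2F\le F\,I_d .
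\end{equation}

Fix $t<T$ and $\lambda\ge0$. For $s\le t$ put
\[
\ell(s)=\lambda\,\e^{\int_s^tk},\qquad Y_s=\ell(s)X_s,\qquad
A(s)=\int_0^s\ell^2\,\big(a+m^2/2\big).
\]
Then $\dd Y_s=\ell\,(b_s-kX_s)\dd s+\ell\,\sigma_s\dd W_s$. By It\^o's formula,
\eqref{hyp} and \eqref{hess}, the drift of $F(Y_s)$ is
\[
\ell^2g(Y_s)\big(\langle X_s,b_s\rangle-k|X_s|^2\big)
+\frac{\ell^2}{2}\tr\big(\sigma_s^{\intercal}\,\nabla^2F(Y_s)\,\sigma_s\big)
\le A'(s)\,F(Y_s).
\]
Hence $0\le\e^{-A(s)}F(Y_s)\le F(Y_0)+N_s$, where $N$ is a continuous local
martingale with $N_0=0$. Localizing $N$ and applying Fatou's lemma, we get
$\E F(Y_t)\le\e^{A(t)}\,\E F(Y_0)$. As $\ell(t)=\lambda$, this reads
\[
\E\cosh(\lambda|X_t|)\le\e^{A(t)}\,\E\cosh\big(\ell(0)|X_0|\big)
\le\e^{A(t)+K\ell(0)^2}=\e^{K_t\lambda^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $|x|\le(1+|x|^2)/2$, condition \eqref{hyp} holds with $a=\alpha/2$ and
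$k=\beta+\alpha/2$. By part 1 of Lemma \ref{equiv}, Proposition \ref{ito} applies
with $K=D+M^2/2$. By part 2, $\mu_t$ satisfies $\GCB(2K_t)$, and $2K_t$ equals
\eqref{Dt}.
\end{proof}

\begin{remark}
The constant \eqref{Dt} is the solution of
$\dot D_t=(\alpha+2\beta)D_t+\alpha+m^2$ starting from $2D+M^2$. If $m$ bounds only
the operator norm of $\sigma$, the theorem holds with $m^2$ replaced by $d\,m^2$.
\end{remark}

\subsection{Examples}

Applying $\GCB(D)$ to $\lambda f$ and expanding at $\lambda=0$ shows that a
$1$-Lipschitz function has variance at most $2D$. We use this to bound constants
from below.

\subsubsection{Ornstein--Uhlenbeck process and Brownian motion}

Let $\dd X_t=-\kappa X_t\dd t+\dd W_t$ on $\R$, with $X_0=0$. Then $X_t$ is centered
Gaussian with variance $v_t=\int_0^t\e^{-2\kappa s}\dd s$. Proposition \ref{ito}
with $a=K=0$, $k=-\kappa$ and $m=1$ gives $K_t=v_t/2$, which is exact. For
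$\kappa=0$, Theorem \ref{main} gives $D_t=t$, and no constant below $t/2$ is valid.

\subsubsection{The term $M^2$ cannot be removed}

Let $d=2$, $0<\varepsilon<R$, $\sigma=0$ and
$b(x)=\frac{\pi}{2\varepsilon}|x|\,Jx$, where $J$ is the rotation by a right angle.
We may take $m=\alpha=\beta=0$. Let $\mu_0$ be uniform on the two points
$(R\pm\varepsilon,0)$. Then $M=R$, and $\mu_0$ satisfies $\GCB(\varepsilon^2/2)$
because $\cosh z\le\e^{z^2/2}$.

A point at radius $r$ turns with angular velocity $\pi r/(2\varepsilon)$. At time
$1$ the two points therefore lie on opposite rays, at distance $2R$ from each
other. The coordinate along the line joining them has variance $R^2$, so no
constant below $R^2/2$ is valid for $\mu_1$. Theorem \ref{main} gives
$R^2+\varepsilon^2$.

\section{Further applications of the cosh moment bound}\label{sec:app}

The next two corollaries correspond to \cite[Theorems 5.3 and 6.1]{ccr}, with
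different constants. There the assumption on $\mu_0$ is stated for smooth compactly
supported test functions, which is equivalent by \cite[Proposition 2.1]{ccr}. In
this section $T=\infty$.

We will use that the cosh moment bound passes to weak limits. If $\nu_n$ satisfies
$\CMB(K_n)$, $\nu_n\to\nu$ weakly and $K_n\to K$, then $\nu$ satisfies $\CMB(K)$,
because $\cosh(\lambda|\cdot|)$ is continuous and nonnegative.

\subsection{Confining drifts}

\begin{corollary}
Let $X$ solve \eqref{sde}. Suppose that $\alpha,\beta,\theta$ are positive constants
such that, for all $t\ge0$ and $x\in\R^d$,
\[
\langle x,b(t,x)\rangle\le\alpha|x|-\beta|x|^2,\qquad
\sigma(t,x)\sigma(t,x)^{\intercal}\le\theta I_d ,
\]
and put $D_\infty=\alpha^2/\beta^2+\theta d/\beta$. If $\mu_0$ satisfies $\GCB(D)$,
then $\mu_t$ satisfies $\GCB(D_t)$ with
\[
D_t=(2D+M^2)\,\e^{-\beta t}+D_\infty\big(1-\e^{-\beta t}\big),
\]
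and every weak limit point of $\mu_t$ as $t\to\infty$ satisfies $\GCB(D_\infty)$.
\end{corollary}

\begin{proof}
We have $\alpha|x|\le\alpha^2/(2\beta)+\beta|x|^2/2$. So \eqref{hyp} holds with
$a=\alpha^2/(2\beta)$, $k=-\beta/2$ and $m^2=\theta d$. By Lemma \ref{equiv} and
Proposition \ref{ito}, $\mu_t$ satisfies $\CMB(D_t/2)$, and hence the limit points
satisfy $\CMB(D_\infty/2)$. Part 2 of Lemma \ref{equiv} gives both claims.
\end{proof}

\subsection{Non-Markovian diffusions}

\begin{corollary}
Let $\dd X_t=-\kappa X_t\dd t+\sigma_t\dd W_t$ on $\R$, where $\kappa\in\R$ and
$(\sigma_t)$ is predictable with $\sup_t\|\sigma_t\|_{L^\infty}\le S$. If $\mu_0$
satisfies $\GCB(D)$, then $\mu_t$ satisfies $\GCB(D_t)$ with
\[
D_t=(2D+M^2)\,\e^{-2\kappa t}+S^2\int_0^t\e^{-2\kappa s}\dd s .
\]
If $\kappa>0$, every weak limit point of $\mu_t$ as $t\to\infty$ satisfies
$\GCB\big(S^2/(2\kappa)\big)$.
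\end{corollary}

\begin{proof}
Proposition \ref{ito} does not require the Markov property. Repeat the previous
proof with $a=0$, $k=-\kappa$ and $m=S$.
\end{proof}

\appendix

\section{Comparison with the original constant}

This appendix is not needed for any of the proofs above. Under the hypotheses of
Theorem \ref{main}, and for $D>0$, the proof in \cite{ccr} yields the constant
\[
\widetilde D_t=\frac{\e}{2\sqrt\pi\,c(t)}\Big(3\,\e^{M^2/(8D)}+I(t)\Big)^2,
\qquad
I(t)=2\int_0^t\big(\alpha+d\,m^2\big)\,c\,\e^{c}\dd s ,
\]
where $c>0$ solves $\dot c=-2c\,(\alpha+\beta+d\,m^2)-4c^2m^2$ with
$c(0)=1/(16D)$. We check that $\widetilde D_t\ge9D_t$.

Put $h=\alpha+2\beta$. Then $\dot c\le-hc$, so $c(s)/c(t)\ge\e^{\int_s^th}$ for
$s\le t$. Consequently
\[
\frac1{c(t)}\ge16D\,\e^{\int_0^th},\qquad
\frac{I(t)}{c(t)}\ge2\int_0^t\big(\alpha+d\,m^2\big)\,\e^{\int_s^th}\dd s .
\]
The square in $\widetilde D_t$ is at least $9\big(1+M^2/(4D)\big)+6I(t)$, and
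$\e/(2\sqrt\pi)>3/4$. Therefore
\[
\widetilde D_t\ge\big(108D+27M^2\big)\,\e^{\int_0^th}
+9\int_0^t\big(\alpha+d\,m^2\big)\,\e^{\int_s^th}\dd s\ge9D_t .
\]

\end{document}
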